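# A short algebraic proof of the flexibility of the RBM choice model

Claude

*Autonomous unpublished manuscript*

## Abstract

Osogami and Otsuka showed that one additional hidden unit lets a restricted Boltzmann machine (RBM) represent the similarity effect, the attraction effect, or the compromise effect at any strength in a specified range, while changing the choice rates of all but one item arbitrarily little. We derive their three theorems, with the same ranges, from one lemma that is proved by solving linear equations. The key is to give all competing items the same finite weight, so that the change in their rates is a common factor that can be compensated exactly. The proof needs no derivatives, iterated limits, or intermediate value theorem, and it gives formulas for the weights.

## 1 Introduction

How often people select an item depends on what is offered with it. A newcomer can draw customers mostly from the item that it resembles (the similarity effect). An inferior newcomer can help the item that dominates it (the attraction effect). An item can also gain from being placed between two extremes (the compromise effect). The main result of Osogami and Otsuka [6], stated as their Theorems 1–3, is that one hidden unit of an RBM can produce each of these effects at a prescribed strength.

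Their proof, however, analyzes each effect separately. It selects a family of weights, expands the strength as a function of those weights, shows monotonicity, evaluates limits, and concludes by continuity. The ranges of the strengths emerge only at the end of these calculations.

Our first contribution is a lemma that works in the opposite direction: we prescribe the outcome and solve for the weights. One hidden unit can multiply the odds of an item by any factors greater than one, exactly and independently, in a choice set and in the sets obtained by deleting one competitor. Section 2 states this lemma.

Our second contribution is to read the three theorems off the lemma. Each strength is built from fractions whose numerators and denominators can be raised independently. A number in $(u,1)$ divided by a number in $(v,1)$ can be anything in $(u,1/v)$, and this is precisely the range for the attraction and compromise effects. The theorems are in Section 3, an example is in Section 4, and the complete proofs are in Appendix A.

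## 2 Choice model with an additional hidden unit

We follow the notation of [6]. Let $\mathcal I$ be a finite set of items. In the RBM choice model with hidden units $\mathcal K$, the choice rate and the choice probability of an item $X$ in a choice set $\mathcal Y\subseteq\mathcal I$ are

$$
\lambda(X|\mathcal Y)=e^{b_X}\prod_{k\in\mathcal K}\left(1+e^{T^k_{\mathcal Y}+U^k_X}\right),
\qquad
p(X|\mathcal Y)=\frac{\lambda(X|\mathcal Y)}{\sum_{Y\in\mathcal Y}\lambda(Y|\mathcal Y)},
\tag{1}
$$

where $T^k_{\mathcal Y}\equiv\sum_{Y\in\mathcal Y}T^k_Y$ and all parameters are real. The case $\mathcal K=\emptyset$ is the multinomial logit model. We fix an arbitrary model of the form (1), and we use only that its rates are positive.

Now add one hidden unit with real weights $T_X,U_X$ for $X\in\mathcal I$. A hat marks a quantity in the enlarged model, so that

$$
\hat\lambda(X|\mathcal Y)=\lambda(X|\mathcal Y)\left(1+e^{T_{\mathcal Y}+U_X}\right),
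\qquad T_{\mathcal Y}\equiv\sum_{Y\in\mathcal Y}T_Y .
\tag{2}
$$

The three theorems have a common side condition. We say that the new unit is *$\varepsilon$-confined to $C$* if

$$
\left|\frac{\hat\lambda(X|\mathcal Y)}{\lambda(X|\mathcal Y)}-1\right|=e^{T_{\mathcal Y}+U_X}<\varepsilon
\qquad\text{for all }\mathcal Y\subseteq\mathcal I\text{ and all }X\neq C.
\tag{3}
$$

For $C\in\mathcal Y$ and a nonempty set of competitors $\mathcal R\subseteq\mathcal Y\setminus\{C\}$, we call

$$
q=\frac{\lambda(C|\mathcal Y)}{\lambda(C|\mathcal Y)+\sum_{X\in\mathcal R}\lambda(X|\mathcal Y)}
\quad\text{and}\quad
\operatorname{odds}(q)\equiv\frac{q}{1-q}=\frac{\lambda(C|\mathcal Y)}{\sum_{X\in\mathcal R}\lambda(X|\mathcal Y)}
\tag{4}
$$

a *share* of $C$ in $\mathcal Y$ and its *odds*. Shares lie in $(0,1)$, where the function $\operatorname{odds}$ is strictly increasing.

The following lemma is proved in Appendix A:

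**Lemma 1.** *Let $C\in\mathcal Z\subseteq\mathcal I$ and $\varepsilon>0$. Let the* star *consist of $\mathcal Z$ and the sets $\mathcal Z\setminus\{X\}$ for $X\in\mathcal Z\setminus\{C\}$. Assign a factor $f_{\mathcal Y}>1$ to each $\mathcal Y$ in the star. Each of the following can be achieved by some unit that is $\varepsilon$-confined to $C$:*

*(a) for every $\mathcal Y$ in the star, the rate $\lambda(C|\mathcal Y)$ is multiplied by $f_{\mathcal Y}$;*

*(b) for every $\mathcal Y$ in the star, the odds of every share of $C$ in $\mathcal Y$ are multiplied by $f_{\mathcal Y}$.*

## 3 Flexibility from one hidden unit

The definitions and theorems in this section are those of [6], with the same numbers. The theorems are proved in Appendix A.

We begin with the similarity effect, in which a new item changes the relative popularity of two others.

**Definition 1.** *For distinct $A,B\in\mathcal X$ and $S\notin\mathcal X$, the similarity effect has strength*

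$$
\psi^{(\mathrm{sim})}\equiv\frac{p(A|\mathcal X)}{p(B|\mathcal X)}\,\frac{p(B|\mathcal X\cup\{S\})}{p(A|\mathcal X\cup\{S\})}.
$$

**Theorem 1.** *Let $A\in\mathcal X$ and $S\notin\mathcal X$. For every $c>0$ and $\varepsilon>0$, some unit that is $\varepsilon$-confined to $A$ gives*

$$
\frac{\hat\lambda(A|\mathcal X\cup\{S\})}{\hat\lambda(A|\mathcal X)}=c .
$$

Because the rates of $B$ barely change, Theorem 1 brings $\hat\psi^{(\mathrm{sim})}$ close to any positive target. Lemma 1(b), with $C=A$ and $\mathcal Z=\mathcal X\cup\{S\}$, even attains the target, since it multiplies $\psi^{(\mathrm{sim})}$ by $f_{\mathcal X}/f_{\mathcal Z}$.

The attraction effect concerns the choice probability of a single item.

**Definition 2.** *For $A\in\mathcal X$ and $D\notin\mathcal X$, the attraction effect has strength*

$$
\psi^{(\mathrm{att})}\equiv\frac{p(A|\mathcal X\cup\{D\})}{p(A|\mathcal X)} .
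$$

**Theorem 2.** *Let $A\in\mathcal X$ and $D\notin\mathcal X$. For every $r\in\big(p(A|\mathcal X\cup\{D\}),\,1/p(A|\mathcal X)\big)$ and $\varepsilon>0$, some unit that is $\varepsilon$-confined to $A$ gives $\hat\psi^{(\mathrm{att})}=r$.*

The compromise effect concerns the share of $C$ against one competitor,

$$
q_{AC}(C|\mathcal Y)\equiv\frac{p(C|\mathcal Y)}{p(A|\mathcal Y)+p(C|\mathcal Y)},
$$

which is the share in (4) with $\mathcal R=\{A\}$.

**Definition 3.** *For three distinct items $A,B,C\in\mathcal X$, the compromise effect has strength*

$$
\psi^{(\mathrm{com})}\equiv\min\left\{
\frac{q_{AC}(C|\mathcal X)}{q_{AC}(C|\mathcal X\setminus\{B\})},\;
\frac{q_{BC}(C|\mathcal X)}{q_{BC}(C|\mathcal X\setminus\{A\})}\right\}.
\tag{5}
$$

**Theorem 3.** *Let $\underline q$ be the smaller numerator and $\overline q$ the larger denominator in (5), before the unit is added. For every $r\in(\underline q,\,1/\overline q)$ and $\varepsilon>0$, some unit that is $\varepsilon$-confined to $C$ gives $\hat\psi^{(\mathrm{com})}=r$.*

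Theorems 2 and 3 hold for the same reason. We raise the denominator to a value $s$ and the numerator to $rs$. In (5), we raise both denominators to the same $s$, after which only the smaller numerator matters.

## 4 Numerical example

Let $\mathcal I=\mathcal X=\{A,B,C\}$, with all initial rates equal to one. Theorem 3 then covers $r\in(1/2,2)$, and we aim at $r=3/2$.

We raise both denominators of (5) from $1/2$ to $3/5$ and both numerators from $1/2$ to $9/10$. The odds of $C$ must thus be multiplied by $3/2$ in $\{A,C\}$ and $\{B,C\}$, and by $9$ in $\mathcal X$. Formulas (6) and (7) of the appendix, with $\delta=1/801$, give

$$
e^{T_A}=e^{T_B}=\frac{533}{33},\qquad T_C=0,\qquad
e^{U_C}=\frac{8811}{533^2},\qquad e^{U_A}=e^{U_B}=\frac{11}{533^2}.
$$

Substitution into (2) yields the following rates.

| Choice set | Rate of $C$ | Rate of each competitor | Share of $C$ against one competitor |
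|---|---|---|---|
| $\{A,B,C\}$ | $100/11$ | $100/99$ | $9/10$ |
| $\{A,C\}$ or $\{B,C\}$ | $800/533$ | $1600/1599$ | $3/5$ |

The strength is exactly $3/2$, and no rate of $A$ or $B$ changes by more than $1/99$. Decreasing $\delta$ reduces this change and leaves the last column as it is.

## 5 Related work

The model and the theorems are due to Osogami and Otsuka [6], who later extended the model to items with features [7]. The only earlier proof of these theorems that we know is in Appendix C of [6]. We retain its basic device of giving the competitors very negative weights.

That proof consists of three analyses, occupying equations (37)–(66) of [6]. For the attraction and compromise effects, it sends the competitors' weights to $-\infty$, expands the resulting strength, differentiates it, and takes further limits. The expanded formulas hold only at infinite weights, so exact equality at finite weights requires one more continuity argument, which is routine and is left implicit there. Our proof never expresses a strength as a function of the weights, and none of these steps arises. It also yields more, because it prescribes the numerator and the denominator separately.

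The use of one hidden unit to raise selected probabilities comes from the literature on universal approximation. Le Roux and Bengio [1] raise the probability of one binary vector. Montúfar and Ay [2] raise those of two adjacent vectors independently, using a weight that is the difference of two target activations, as in our (6). Montúfar, Ay, and Ghazi-Zahedi [3] adjust the probability of one output of a conditional RBM on a star of inputs, and Montúfar and Rauh [4] use stars to control interaction coefficients. The star and the linear interpolation on it should be credited to this line of work, which is surveyed in [5]. We do not invoke any of its results.

Those constructions aim at approximation and suppress unwanted changes by letting weights diverge. What we add is the exact compensation in Lemma 1(b), and the reduction of Theorems 2 and 3 to a quotient of two intervals.

## 6 Conclusion

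The flexibility established in [6] comes from one property: a hidden unit can raise the rate or the odds of an item independently in neighboring choice sets. Lemma 1 establishes this property with finite weights for any positive initial rates. The three theorems therefore also hold when the unit is attached to a model other than an RBM, provided that its choice probabilities are obtained by normalizing positive rates.

## References

[1] N. Le Roux and Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, 20, 2008.

[2] G. Montúfar and N. Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Computation*, 23, 2011. arXiv:1005.1593.

[3] G. Montúfar, N. Ay, and K. Ghazi-Zahedi. Geometry and expressive power of conditional restricted Boltzmann machines. *Journal of Machine Learning Research*, 16, 2015. arXiv:1402.3346.

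[4] G. Montúfar and J. Rauh. Hierarchical models as marginals of hierarchical models. arXiv:1508.03606.

[5] G. Montúfar. Restricted Boltzmann machines: Introduction and review. arXiv:1806.07066.

[6] T. Osogami and M. Otsuka. Restricted Boltzmann machines modeling human choice. In *Advances in Neural Information Processing Systems 27*, pages 73–81, 2014, with supplementary material.

[7] M. Otsuka and T. Osogami. A deep choice model. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 2016.

## A Proofs

*Proof of Lemma 1.* Given $\delta>0$ and a real number $a_{\mathcal Y}$ for each $\mathcal Y$ in the star, set

$$
T_X=\begin{cases}a_{\mathcal Z}-a_{\mathcal Z\setminus\{X\}}&\text{if }X\in\mathcal Z\setminus\{C\},\\0&\text{otherwise,}\end{cases}
\qquad U_C=a_{\mathcal Z}-T_{\mathcal Z},
\qquad U_X=U_C+\log\delta\quad(X\neq C).
\tag{6}
$$

Then $T_{\mathcal Y}+U_C=a_{\mathcal Y}$ for every $\mathcal Y$ in the star. In such a set, the unit multiplies the rate of $C$ by $1+e^{a_{\mathcal Y}}$ and every other rate by the common factor $1+\delta e^{a_{\mathcal Y}}$. Hence (a) asks for $1+e^{a_{\mathcal Y}}=f_{\mathcal Y}$ and, by (4), (b) asks for $1+e^{a_{\mathcal Y}}=f_{\mathcal Y}(1+\delta e^{a_{\mathcal Y}})$. The solutions are

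$$
\text{(a)}\quad e^{a_{\mathcal Y}}=f_{\mathcal Y}-1,
\qquad\qquad
\text{(b)}\quad e^{a_{\mathcal Y}}=\frac{f_{\mathcal Y}-1}{1-\delta f_{\mathcal Y}}.
\tag{7}
$$

For $\delta\le 1/(2\max_{\mathcal Y}f_{\mathcal Y})$, both lie between the positive numbers $f_{\mathcal Y}-1$ and $2(f_{\mathcal Y}-1)$. The $a_{\mathcal Y}$ are therefore real, and the $T_X$ and $U_C$ are bounded independently of $\delta$. For $X\ne C$ and any $\mathcal Y\subseteq\mathcal I$, we have $e^{T_{\mathcal Y}+U_X}=\delta\,e^{T_{\mathcal Y}+U_C}$, so a sufficiently small $\delta$ gives (3). $\square$

In the following proofs, any factor that we do not specify is set to $2$.

*Proof of Theorem 1.* Let $\mathcal Z=\mathcal X\cup\{S\}$ and $\gamma=c\,\lambda(A|\mathcal X)/\lambda(A|\mathcal Z)$. Apply Lemma 1(a) with $C=A$, $f_{\mathcal Z}=1+\gamma$, and $f_{\mathcal X}=1+1/\gamma$. The ratio $\lambda(A|\mathcal Z)/\lambda(A|\mathcal X)$ is multiplied by $f_{\mathcal Z}/f_{\mathcal X}=\gamma$ and becomes $c$. $\square$

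*Proof of Theorems 2 and 3.* For Theorem 2, let $C=A$ and $\mathcal Z=\mathcal X\cup\{D\}$, and suppose for now that $\mathcal X\neq\{A\}$. For Theorem 3, let $\mathcal Z=\mathcal X$. In both cases the strength is the minimum of one or two fractions. Each numerator is a share of $C$ in $\mathcal Z$. Each denominator is a share of $C$ in a smaller set of the star, with a different set for each fraction.

Let $u$ be the smallest numerator and $v$ the largest denominator. The hypothesis of either theorem is $u<r<1/v$. The intervals $(v,1)$ and $(u/r,1/r)$ therefore intersect, and any common point $s$ satisfies

$$
v<s<1,\qquad u<rs<1 .
$$

Apply Lemma 1(b) with

$$
f_{\mathcal Z}=\frac{\operatorname{odds}(rs)}{\operatorname{odds}(u)}>1,
\qquad
f_{\mathcal Y}=\frac{\operatorname{odds}(s)}{\operatorname{odds}(q)}>1
\quad\text{for each denominator }q\text{ and its set }\mathcal Y .
$$

Every denominator becomes $s$. The odds of all numerators are multiplied by the same factor, so the smallest numerator remains the smallest and becomes $rs$. The new strength is $rs/s=r$.

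In the remaining case $\mathcal X=\{A\}$ of Theorem 2, the denominator is $1$ for all weights, and $u<r<1$. Lemma 1(b) with $f_{\mathcal Z}=\operatorname{odds}(r)/\operatorname{odds}(u)$ makes the numerator $r$. $\square$
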